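# WHEN IS ADDITIVITY A RESTRICTION ALONG A CONTINUOUS TIME PATH?

Claude

*Autonomous unpublished manuscript*

ABSTRACT

In continuous time, a regression function is observed only along the curve drawn by the covariates. We ask whether the additive model restricts anything on this curve, for $d$ independent stationary Gaussian covariates. For smooth paths with finite range of dependence, all continuous functions are exactly additive along the path up to a time $d^{1+o(1)}$, and no longer. For paths of Hölder index $H<1$, measurable components cannot reproduce an interaction on any set of times of positive measure, whatever $d$ is. Without measurability, all bounded functions are sums of bounded components along the whole path if and only if $dH>2$, and the best bound on the components is $1/(d-2/H)$.

## 1 Introduction and motivations

Additive regression functions can be estimated at a univariate rate in any dimension (Stone, 1985). Debbarh and Maillot (2007, 2008) used marginal integration to extend this to a process $(\mathbf X_t,Y_t)$ recorded on $[0,T]$. Bosq (1997) had shown that, in this setting, rates of estimation depend on the regularity of the paths. For Debbarh and Maillot, additivity is a hypothesis on the regression function over all of $\mathbb R^d$. The record, however, involves that function only through its values on a curve. We ask whether additivity is a restriction on this curve at all.

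The superposition theorem suggests that it may not be. A compact set in $\mathbb R^d$ is called *basic* if every continuous function on it is a sum of continuous functions of the coordinates. By the work of Kolmogorov (1957) and Ostrand (1965), every one-dimensional compact metric space embeds in $\mathbb R^3$ as a basic set. For $d\ge3$, a continuous curve that is typical in the sense of Baire is basic; see Sternfeld (1989). The classical obstruction of Vitushkin and Henkin (1967) for smooth inner functions concerns domains of dimension at least two. For planar sets there are geometric criteria in terms of "lightning bolts" (Marshall and O'Farrell, 1983; Skopenkov, 2010). For $d\ge3$ there are duality criteria, and Sternfeld (1986) constructed examples showing that the problems for continuous and for bounded functions differ. Ismailov (2020) surveys the subject. We know of no earlier result that decides these problems for the path of a random process.

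Let $\mathbf X_t=(X_{t,1},\dots,X_{t,d})$, $d\ge2$. We say that $m:\mathbb R^d\to\mathbb R$ is *additive along the path* on a set of times $J$ if

$$m(\mathbf X_t)=\sum_{l=1}^d m_l(X_{t,l}),\qquad t\in J, \tag{1}$$

for some functions $m_l$, which may depend on the path. The path is *saturated* on $[0,T]$ if every continuous $m$ satisfies (1) on $[0,T]$ with continuous components. Let $\tau_d$ be the supremum of such $T$.

Suppose that $Y_t=m(\mathbf X_t)+\varepsilon_t$, with $\varepsilon$ independent of $\mathbf X$. On a saturated path, every continuous $m$ generates the same record as some additive model. A test of additivity whose level is controlled conditionally on the design then has no power beyond its level. If $d-1$ of the coordinates already saturate, the remaining component can be chosen arbitrarily. This is an extreme form of the concurvity of Buja, Hastie and Tibshirani (1989).

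We make the following assumption throughout.

(G.1) The coordinates of $\mathbf X$ are independent copies of a centered stationary Gaussian process $(\xi_t)_{t\in\mathbb R}$, with continuous paths and covariance $r$, where $r(0)=1$.

The paths are either smooth or rough, in the following sense.

(G.2) $r\in C^6(\mathbb R)$ and $r(t)=0$ for $|t|\ge1$. In this case the paths are $C^2$, and we set $H=1$.

(G.2)′ For some $0<H<1$, $\xi$ has a spectral density $g(\lambda)\asymp(1+|\lambda|)^{-1-2H}$ on $\mathbb R$.

White noise convolved with a smooth kernel supported in $[0,1]$ satisfies (G.2). The Ornstein–Uhlenbeck process satisfies (G.2)′ with $H=1/2$.

**Theorem 1.** *Under (G.1) and (G.2), there are positive constants $c,C,T_0$, depending only on $r$, such that for $T\ge T_0$ each of the following holds with probability at least $1-1/T$.*

*(i) If $d\ge CT(\log T)^{3/2}$, the path is saturated on $[0,T]$. When $m$ and the paths are $C^k$, the components can be taken $C^k$ with compact support.*

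*(ii) If $d\le cT(\log T)^{-3/2}$, the path is not saturated on $[0,T]$. In fact, for some continuous $m$, no Borel components with $m_l(X_{\cdot,l})\in L^2[0,T]$ satisfy (1) almost everywhere on $[0,T]$.*

*Consequently $\tau_d<\infty$ a.s. for every $d$. Moreover, for some $c',C'>0$, with probability tending to one as $d\to\infty$,*

$$c'\,d(\log d)^{-3/2}\le\tau_d\le C'\,d(\log d)^{3/2}.$$

**Theorem 2.** *Under (G.1) and (G.2)′, let $m\in C^2(\mathbb R^d)$. Almost surely, the following holds simultaneously for all Lebesgue measurable $m_1,\dots,m_d$. At almost every $t\ge0$ at which equality holds in (1),*

$$\partial_j\partial_l m(\mathbf X_t)=0\qquad\text{for all } j\ne l.$$

*In particular, $\tau_d=0$ a.s. for every $d$.*

**Theorem 3.** *Assume (G.1) and either (G.2) or (G.2)′. Let $\Lambda$ be the infimum of the constants $K$ such that every $m$ with $|m|\le1$ satisfies (1) on $[0,\infty)$ with components bounded by $K$. The components need not be measurable. Almost surely,*

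$$\Lambda=\frac1{d-2/H}\quad\text{if } dH>2,\qquad \Lambda=\infty\quad\text{if } dH\le2,$$

*and the infimum is attained when it is finite. The value is the same if (1) is only required on each finite set of times, with $C^\infty$ components depending on that set.*

For example, along an Ornstein–Uhlenbeck path in $\mathbb R^5$, the function $\sin x_1\sin x_2$ is a sum of five functions of the coordinates, each bounded by $1$. No finite set of observation times can refute its additivity, even if the times are chosen after seeing the path. Yet measurable components can match it only on a null set of times.

In the smooth case, Theorems 1 and 3 show that Sternfeld's separation between the bounded and the continuous problem occurs on every sufficiently long Gaussian arc in $\mathbb R^3$. Theorem 1 identifies the exponent of $\tau_d$. We do not determine the power of the logarithm.

## 2 Proofs

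We first establish two lemmas on the covariates. The first collects nondegeneracy properties, proved by the standard Fourier argument for local nondeterminism (see Pitt, 1978). The second bounds the number of coincidences between coordinates. Constants $c,C>0$ may change from line to line.

Under either assumption, $\xi$ has a spectral density $g$ and $E(\xi_t-\xi_s)^2\le C|t-s|^{2H}$. Thus the paths are locally Hölder of every order below $H$.

**Lemma 1.** *(a) For distinct times, $(\xi_{t_1},\dots,\xi_{t_n})$ is nondegenerate. Moreover, the covariance matrix of*

$$\Big(\xi_{s_i},\ \frac{\xi_{t_i}-\xi_{s_i}}{|t_i-s_i|^H}\Big)_{1\le i\le n}$$

*is bounded below by a positive multiple of the identity, uniformly over $s_i\ne t_i$ in $[2i,2i+1]$.*

*(b) Under (G.2), $\xi$ belongs to each nonempty open subset of $C^1[-1,1]$ with positive probability.*

*(c) Under (G.2)′, $\operatorname{Var}(\xi_t\mid\xi_s,\ |s-t|\ge\delta)\ge c\delta^{2H}$ for $0<\delta\le1$.*

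*Proof.* Let $a\neq0$ be a compactly supported signed measure or, under (G.2), a compactly supported distribution of order at most one. Since $\hat a$ is entire,

$$\operatorname{Var}\langle a,\xi\rangle=\int|\hat a|^2g>0 .$$

This gives the first claim in (a). It also gives (b), because the support of a centered Gaussian measure is the common kernel of the functionals of variance zero. Under (G.2), the signed difference quotients extend continuously to $s_i=t_i$ as derivatives. The rest of (a) then follows by compactness.

Under (G.2)′, Parseval's identity and the Cauchy–Schwarz inequality give, for smooth compactly supported $\chi$,

$$\langle a,\chi\rangle^2\le C\operatorname{Var}\langle a,\xi\rangle\int|\hat\chi(\lambda)|^2(1+|\lambda|)^{1+2H}d\lambda .$$

For a bump of height one supported in $(t-\delta,t+\delta)$, the integral is $O(\delta^{-2H})$. This proves (c). For (a), take

$$a=\sum_i\Big(a_i\delta_{s_i}+b_i\frac{\delta_{t_i}-\delta_{s_i}}{|t_i-s_i|^H}\Big).$$

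Test first with a function equal to one on the $i$-th interval and zero on the others, and then with a bump at $t_i$ of radius $|t_i-s_i|$. This yields $a_i^2+b_i^2\le C\operatorname{Var}\langle a,\xi\rangle$. ∎

For a finite set $S$ of times, put

$$\nu(S)=\sum_{l=1}^d\big(\#S-\#\{X_{t,l}:t\in S\}\big).$$

**Lemma 2.** *Almost surely,*

$$\nu(S)\le \#S/H\quad\text{for all finite } S. \tag{2}$$

*For each fixed $t_0$, almost surely,*

$$\nu(S)\le(\#S-1)/H\quad\text{for all finite } S\ni t_0. \tag{3}$$

*Proof.* If $S=\{t_1,\dots,t_n\}$ and $\nu(S)=\nu$, then $\nu$ linearly independent forms of the type $X_{t_i,l}-X_{t_j,l}$ vanish. By countability, we may fix these forms and let $\mathbf t$ range over a product of disjoint compact intervals. The vector $Z(\mathbf t)\in\mathbb R^\nu$ of the forms has a uniformly bounded density, by Lemma 1(a).

Suppose that $\nu>n/H$, and choose $H'<H$ with $\nu H'>n$. If $Z$ has a zero, then for all small $\epsilon$ we have $|Z|\le\epsilon^{H'}$ at some point of an $\epsilon$-grid. The latter event has probability $O(\epsilon^{\nu H'-n})$, so Fatou's lemma gives (2). For (3), one of the intervals is $\{t_0\}$, and the grid has $O(\epsilon^{1-n})$ points. ∎

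### 2.1 Proof of Theorem 1

Put $\lambda_2=-r''(0)$, so that $|r'(t)|\le\lambda_2|t|$. For fixed $s$, the process $\zeta^s_t=\xi_{s+t}-r(t)\xi_s$ is independent of $\xi_s$, and $\zeta_0^s=0$. Define

$$D_s=\Big\{1<\tfrac{d}{dt}\zeta^s_t<2\ \text{ for all } |t|\le1\Big\}.$$

This is an open condition on $\xi_{s+\cdot}$, satisfied by $t\mapsto3t/2$. Hence $\alpha=P(D_s)>0$ by Lemma 1(b). On $D_s$, for $0\le t\le1$,

$$\xi_{s-t}\le|\xi_s|-t,\qquad 1-\lambda_2|\xi_s|t<\xi'_{s+t}<2+\lambda_2|\xi_s|t. \tag{4}$$

In this subsection $T$ is large.

*Proof of (i).* We show that at every time some coordinate is visiting new values.

Define $v\sim\sqrt{2\log T}$ by $\frac{T\sqrt{\lambda_2}}{2\pi}e^{-v^2/2}=\alpha/4$. By Rice's formula, the left side is the mean number of upcrossings of $v$ during a time $T$. Thus $P(\sup_{[0,T]}\xi>v)\le\alpha/2$. Let

$$A_s=\{v\le\xi_s\le v+1\}\cap D_s\cap\{\xi_{s+t}\le v\text{ for }-T\le t\le-1\}.$$

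The last two events depend only on $\zeta^s$, because $r(t)=0$ for $t\le-1$. Therefore

$$P(A_s)\ge\frac\alpha2\,P(v\le\xi_0\le v+1)\ge\frac c{Tv}.$$

Put $h=1/(\lambda_2(v+1))$. By (4), on $A_s$ we have $\xi\le\xi_s$ on $[s-T,s]$ and $\xi'>0$ on $[s,s+h]$. Consider the points $s\in\{0,h,2h,\dots\}\cap[0,T]$. The probability that, at one of them, no coordinate realizes $A_s$ is at most

$$(T/h+1)\,e^{-cd/(Tv)}.$$

This is at most $1/T$ when $d\ge CT(\log T)^{3/2}$.

Outside this event, we build the components by induction. Suppose that the residual $y(t)=m(\mathbf X_t)-\sum_lm_l(X_{t,l})$ vanishes on $[0,s]$, where $s>0$ is a grid point. Choose a coordinate $l$ that realizes $A_s$. Define $\phi=0$ on $(-\infty,X_{s,l}]$ and

$$\phi(X_{t,l})=y(t),\qquad s\le t\le s+h.$$

If $y$ is $C^k$, its derivatives up to order $k$ vanish at $s$. So $\phi$ extends to a compactly supported $C^k$ function. Adding $\phi$ to $m_l$ makes the residual vanish on $[0,s+h]$. The first step, $s=0$, is the same, except that $\phi$ is extended freely on both sides. This proves (i). ∎

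For (ii) we use a deterministic criterion. Fix a $C^1$ path and a compact set $G\subset[0,T]$ of positive measure on which no derivative $X'_{t,l}$ vanishes. For $s,t\in G$, write $s\sim_lt$ if $X_{s,l}=X_{t,l}$. The equivalence classes are finite. Set

$$L_l(x)=\sum_{s\in G:\ X_{s,l}=x}\frac1{|X'_{s,l}|},\qquad p_l(t)=\frac1{|X'_{t,l}|\,L_l(X_{t,l})}.$$

Thus $L_l$ is the occupation density of the $l$-th coordinate on $G$, and $p_l$ sums to one on each class.

A *chain* of length $k\ge0$ from $t$ consists of times $t=t_0,t_1,\dots,t_k$ and labels $l_1,\dots,l_k$ such that

$$t_i\sim_{l_i}t_{i-1},\qquad t_i\ne t_{i-1},\qquad l_{i+1}\ne l_i .$$

Its end is $t_k$. The construction in the next lemma is modelled on the square summable null vectors of a biregular tree (see Godsil and Mohar, 1988).

**Lemma 3.** *Suppose that $\sum_lp_l\le1/3$ on $G$ and that, for almost every $t\in G$, distinct chains from $t$ have distinct ends. Then some $m\in C_0(\mathbb R^d)$ has no representation (1) almost everywhere on $G$ with $m_l(X_{\cdot,l})\in L^2(G)$.*

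*Proof.* The change of variables $x=X_{t,l}$ gives, for Borel $F\ge0$,

$$\int_G\sum_{s\sim_lt}p_l(s)F(s,t)\,dt=\int_G\sum_{t\sim_ls}p_l(t)F(s,t)\,ds. \tag{5}$$

Hence $P_lf(t)=\sum_{s\sim_lt}p_l(s)f(s)$ is the orthogonal projection of $L^2(G)$ onto the functions of $X_{\cdot,l}$.

Suppose that every $m\in C_0(\mathbb R^d)$ has a representation. Consider the functionals $m\mapsto\int_Gm(\mathbf X_t)f(t)\,dt$, where $f$ is bounded and $\sum_l\|P_lf\|_2\le1$. They are bounded at each $m$, by $\max_l\|m_l(X_{\cdot,l})\|_2$.

Each of these functionals has norm $\|f\|_1$. Indeed, a double point produces two chains with the same end, so $\mathbf X$ is injective on a Borel subset of $G$ of full measure. The uniform boundedness principle now gives $K<\infty$ such that

$$\|f\|_1\le K\sum_l\|P_lf\|_2\quad\text{for all bounded } f. \tag{6}$$

We construct functions that violate (6). Put $q_l=p_l/(1-p_l)$, so that $\sum_lq_l\le1/2$, and define

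$$R_lf(t)=\sum_{s\sim_lt,\ s\ne t}q_l(s)f(s).$$

Then $\|R_lf\|_\infty\le\frac32\|f\|_\infty$. Also $P_lR_l=P_l$, because $q_l(1-p_l)=p_l$. With sums over words in which consecutive letters differ, let

$$S_n=\sum_{k=0}^n(-1)^k\sum_{l_1,\dots,l_k}R_{l_1}\cdots R_{l_k},\qquad B_{n,l}=\sum_{l_1\ne l,\ l_2,\dots,l_n}R_{l_1}\cdots R_{l_n}.$$

Pair each word of length less than $n$ that does not begin with $l$ with the same word preceded by $l$. The paired terms cancel after applying $P_l$, so

$$P_lS_n=(-1)^nP_lB_{n,l}. \tag{7}$$

Let $\sigma_N$ take independent symmetric signs on the intervals $[j/N,(j+1)/N)$, and write $E_\sigma$ for expectation over these signs. Then $E_\sigma\sigma_N(s)\sigma_N(t)\to\mathbf 1\{s=t\}$. The value $R_{l_1}\cdots R_{l_k}f(t)$ is the sum of $f(t_k)\prod_iq_{l_i}(t_i)$ over the chains from $t$ with these labels. Since distinct chains have distinct ends, dominated convergence gives

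$$\lim_NE_\sigma\int_G\sigma_N\,S_n\sigma_N=|G|,\qquad\limsup_NE_\sigma\|B_{n,l}\sigma_N\|_2^2\le\int_GW_n. \tag{8}$$

Here $W_n(t)$ is the sum of $\prod_iq_{l_i}(t_i)^2$ over all chains of length $n$ from $t$. By (5),

$$\int_GW_{n+1}\le\sum_l\int_G\sum_{s\sim_lt,\ s\ne t}q_l(s)^2W_n(s)\,dt=\sum_l\int_Gq_lW_n\le\frac12\int_GW_n .$$

Thus $\int_GW_n\le2^{-n}|G|$. Apply (6) to $f=S_n\sigma_N$, and use (7) and (8). We obtain

$$|G|\le Kd\,2^{-n/2}|G|^{1/2}$$

for every $n$, which is impossible. ∎

*Proof of (ii).* We verify the two hypotheses of Lemma 3.

By (3) and Fubini's theorem, almost surely, almost every $t$ satisfies $\nu(S)\le\#S-1$ for all finite $S\ni t$. For such a $t$, let $S$ be the set of times visited by two chains from $t$. Join each $s\in S$ to its $d$ levels $(l,X_{s,l})$. The resulting graph is connected, with $d\,\#S$ edges and $(d+1)\#S-\nu(S)$ vertices. It is therefore a tree. Chains are non-backtracking walks in this tree, so distinct chains have distinct ends.

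It remains to choose $G$. Let $\varphi$ be the standard normal density, and define $u\sim\sqrt{2\log T}$ by $T\varphi(u)=(\log T)^2$. Put

$$w(x,z)=\frac1{T\varphi(x)|z|}\quad\text{if } |x|\le u,\ z\neq0,\qquad w(x,z)=\infty\quad\text{otherwise}.$$

With $c_0=\alpha/600$ and $\eta=c_0/3$, take

$$G=\Big\{t\in[0,T]:\ \sum_lw(X_{t,l},X'_{t,l})\le\eta\Big\}.$$

This set is compact because $w$ is lower semicontinuous, and no $X'_{t,l}$ vanishes on it. It suffices to prove that, with probability at least $1-1/T$,

$$L_l(x)\ge c_0T\varphi(x)\quad\text{for all } l \text{ and all } |x|\le u. \tag{9}$$

Indeed, (9) gives $|G|=\int L_1>0$, and $\sum_lp_l\le\eta/c_0=1/3$ on $G$.

*Proof of (9).* Put $\Delta=T^{-3}$ and $w_s^*=\sup_{s\le t\le s+4\Delta}w(\xi_t,\xi'_t)$. Outside an event of probability $O((\log T)^{3/2}/T)$, we have

$$|\xi_s|\le u-1/T,\qquad|\xi'_s|\ge1/T,\qquad\sup_{[s,s+1]}(|\xi'|+|\xi''|)\le T .$$

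These inequalities imply $w_s^*\le2w(\xi_s,\xi_s')$. Since $\xi_s$ and $\xi'_s$ are independent,

$$E\min(1,w_s^*)\le\frac{C(\log T)^{3/2}}T+\frac{4u}T\,E\frac{\mathbf 1\{|\xi'_s|\ge1/T\}}{|\xi'_s|}\le\frac{C(\log T)^{3/2}}T .$$

Fix $l$. Let $F_s$ be the event that the variables $w_s^*$ of the other $d-1$ coordinates sum to at most $\eta/2$. If $d\le cT(\log T)^{-3/2}$ with $c$ small, Markov's inequality gives $P(F_s)\ge1/2$.

Now take $\xi=X_{\cdot,l}$ and fix $x\in[0,u]$. The event

$$A'_s=D_s\cap\{x-\Delta\le\xi_s\le x\}$$

is independent of $F_s$ and has probability at least $\alpha\Delta\varphi(x)/2$. On $A_s'$, (4) gives $1/2\le\xi'\le5/2$ on $[s,s+4\Delta]$. During this interval, $\xi$ therefore crosses every level $x'\in[x,x+\Delta]$. If $x'\le u$, then at the crossing

$$w(\xi,\xi')\le2/(\log T)^2\le\eta/2 .$$

So on $A'_s\cap F_s$, for $0\le s\le T-1$, the crossing time belongs to $G$ and contributes at least $2/5$ to $L_l(x')$.

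By the first inequality in (4), $A'_s$ excludes $A'_{s-t}$ for $2\Delta<t\le1$. Hence at most three of the events $A'_s$, $s\in[j,j+1]\cap\Delta\mathbb Z$, can occur together. The union $B_j$ of the corresponding events $A'_s\cap F_s$ thus satisfies

$$P(B_j)\ge\frac13\sum_sP(A'_s)P(F_s)\ge\frac{\alpha\varphi(x)}{24}.$$

The event $B_j$ depends only on the path on $[j-1,j+2]$. The events $B_j$ with $j\in4\mathbb Z\cap[0,T-2]$ are therefore independent, and there are at least $T/5$ of them. By Chernoff's bound, at least $\alpha T\varphi(x)/240$ of them occur, except with probability $\exp(-\alpha(\log T)^2/960)$. In that case (9) holds for this $l$ on $[x,x+\Delta]\cap[0,u]$.

Negative levels are treated by symmetry. A union bound over $l\le d\le T$ and $x\in\Delta\mathbb Z\cap[0,u]$ proves (9), and hence (ii). The statements on $\tau_d$ follow because saturation on $[0,T]$ implies saturation on every shorter interval $[0,T']$. ∎

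### 2.2 Proof of Theorem 2

By Lemma 1(c),

$$\int_0^1\!\!\int_0^1\big(E(\xi_t-\xi_s)^2\big)^{-1/2}ds\,dt<\infty .$$

By the criterion of Berman (1969), the occupation measure of each coordinate is therefore a.s. absolutely continuous. In particular, we may take the $m_l$ to be Borel.

By countability, stationarity and symmetry, it suffices to consider the following situation. Let $Q=\prod_lQ_l$ be a dyadic cube of side $2^{-k_0}$, $k_0\ge1$, on whose closure $\partial_1\partial_2m\ne0$. We must show that almost surely, for all $m_1,\dots,m_d$, the set

$$J=\Big\{t\in[0,1]:\ \mathbf X_t\in Q,\ m(\mathbf X_t)=\sum_lm_l(X_{t,l})\Big\}$$

is null.

Let $\mathcal U$ be the class of products $U(\mathbf x)=\prod_lu_l(x_l)$, where the $u_l$ are complex Borel functions with $|u_l|\le\mathbf 1_{Q_l}$. Let $\Pi_k$ denote averaging over the dyadic cubes of side $2^{-k}$. For $k\ge k_0$, it maps $\mathcal U$ into itself. By absolute continuity and Lebesgue's differentiation theorem, almost surely, for every $U\in\mathcal U$,

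$$\Pi_kU(\mathbf X_t)\to U(\mathbf X_t)\quad\text{for almost every } t. \tag{10}$$

The suprema below may therefore be restricted to step functions, and are measurable.

The next lemma uses a martingale argument of the kind found in the theory of averaging along irregular curves (Catellier and Gubinelli, 2016). The product structure is essential: at scale $\epsilon$, the class $\mathcal U$ has only $O(1/\epsilon)$ parameters, in any dimension.

**Lemma 4.** *There is $\gamma>0$ such that, for every Borel $h$ with $|h|\le1$ and all integers $k\ge k_0$, $b\ge0$,*

$$E\sup_{U\in\mathcal U}\Big|\int_0^1\big[(I-\Pi_k)(h\,\Pi_{k+b}U)\big](\mathbf X_t)\,dt\Big|\le C\,2^{b/2-\gamma k}.$$

*Proof.* The functions $\Pi_{k+b}U$ have a uniform $2^{-k}$-net of log-cardinality at most $Ck2^{k+b}$. Fix an element of the net, and let $F$ be the corresponding function in brackets. Then $|F|\le2$ and $\Pi_kF=0$.

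Choose $1<\theta<1/H$ and put $\delta=2^{-\theta k}$. Let $I_j=((j-1)\delta,j\delta]\cap[0,1]$ and $\mathcal F_j=\sigma(\mathbf X_s,\ s\le j\delta)$. For $t\in I_j$, the conditional law of $\mathbf X_t$ given $\mathcal F_{j-2}$ is Gaussian. By Lemma 1(c), its density $p$ satisfies $\|\nabla p\|_1\le C\delta^{-H}$. Poincaré's inequality on cubes gives

$$\big|E(F(\mathbf X_t)\mid\mathcal F_{j-2})\big|\le2\|p-\Pi_kp\|_1\le C2^{-k}\delta^{-H}.$$

The variables

$$\int_{I_j}\big(F(\mathbf X_t)-E(F(\mathbf X_t)\mid\mathcal F_{j-2})\big)dt$$

are bounded by $4\delta$. Those of even index form a martingale difference sequence, as do those of odd index. By Azuma's inequality, their sum is subgaussian with variance factor $C\delta$. Maximizing over the net, we bound the expectation in the lemma by

$$C\big(2^{-k}+2^{-(1-\theta H)k}+(k\,2^{b-(\theta-1)k})^{1/2}\big).$$

This proves the lemma. ∎

For $a\in\mathbb R$ and $n\ge k_0$, put $\epsilon=2^{-n}$, $h=e^{iam/\epsilon}$ and

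$$M_n(a)=\sup_{U\in\mathcal U}\Big|\int_0^1(hU)(\mathbf X_t)\,dt\Big|\le1 .$$

We also use the nonnegative integrable function

$$\Phi(z)=\Big(\frac{\sin(z/2)}{z/2}\Big)^2=\int_{-1}^1(1-|v|)e^{ivz}dv .$$

We claim that

$$\limsup_nEM_n(a)\le\beta(a),\qquad\text{where }\ \beta(a)\to0\ \text{ as } |a|\to\infty. \tag{11}$$

*Proof of (11).* By (10), at almost every time along the path,

$$hU=\Pi_n(h\Pi_{n+b}U)+(I-\Pi_n)(h\Pi_{n+b}U)+\sum_{k\ge n+b}h(\Pi_{k+1}U-\Pi_kU). \tag{12}$$

The partial sums are bounded, so we may integrate term by term. The $k$-th term of the series equals

$$(I-\Pi_k)(h\Pi_{k+1}U)-(I-\Pi_k)(h\Pi_kU)+\Pi_k\big(h(\Pi_{k+1}U-\Pi_kU)\big).$$

The last expression is $O(|a|2^{n-k})$. Indeed, on each cube of side $2^{-k}$ in $Q$, the function $h$ oscillates by that much and $\Pi_{k+1}U-\Pi_kU$ has mean zero. By Lemma 4, the second and third terms of (12) together contribute at most $C(2^{b/2-\gamma n}+|a|2^{-b})$ to $EM_n(a)$.

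For the first term, write $\Pi_{n+b}U=\prod_lv_l$. Suppose that $\mathbf X_t\in Q$, and let $R$ be the dyadic interval of length $\epsilon$ containing $X_{t,1}$. Expand $m$ to first order at $\mathbf X_t$. The average over the cube then factorizes, and keeping only its first factor gives

$$\big|\Pi_n(h\Pi_{n+b}U)(\mathbf X_t)\big|\le|\langle e_t,\bar v_1\rangle|+C|a|\epsilon,\qquad e_t(z)=e^{ia\,\partial_1m(\mathbf X_t)z/\epsilon}.$$

The inner product is that of $L^2(R,dz/\epsilon)$.

Let $J_R=\{t\in[0,1]:\mathbf X_t\in Q,\ X_{t,1}\in R\}$. Bounding the operator norm of $\int_{J_R}e_t\otimes\bar e_t\,dt$ by its Hilbert–Schmidt norm, we get

$$\int_{J_R}|\langle e_t,\bar v_1\rangle|^2dt\le\Big(\int_{J_R}\!\int_{J_R}\Phi_{s,t}\,ds\,dt\Big)^{1/2},$$

where $\Phi_{s,t}=|\langle e_s,e_t\rangle|^2=\Phi\big(a(\partial_1m(\mathbf X_t)-\partial_1m(\mathbf X_s))\big)$. There are at most $1/\epsilon$ intervals $R$. Two applications of the Cauchy–Schwarz inequality give

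$$\Big(\sum_R\int_{J_R}|\langle e_t,\bar v_1\rangle|\,dt\Big)^4\le\frac1\epsilon\int_0^1\!\!\int_0^1\mathbf 1\{\mathbf X_s,\mathbf X_t\in Q,\ |X_{t,1}-X_{s,1}|\le\epsilon\}\,\Phi_{s,t}\,ds\,dt .$$

The right side does not depend on $U$.

To bound its expectation, condition on $\mathbf X_s$ and on all coordinates of $\mathbf X_t$ except the second. The conditional density of $X_{t,2}$ is at most $C|t-s|^{-H}$. On $Q$, the function $\partial_1m$ is monotone in $x_2$, with derivative bounded away from zero. So the conditional mean of $\mathbf 1_Q(\mathbf X_t)\Phi_{s,t}$ is at most $C\min(1,|a|^{-1}|t-s|^{-H})$. Also,

$$P(|X_{t,1}-X_{s,1}|\le\epsilon)\le C\epsilon|t-s|^{-H}.$$

The expectation is therefore at most

$$\beta(a)^4:=C\int_0^1t^{-H}\min(1,|a|^{-1}t^{-H})\,dt .$$

Since $H<1$, this tends to zero as $|a|\to\infty$. Letting $n\to\infty$ and then $b\to\infty$ proves (11).

To conclude, use $\Phi\ge0$ and $\Phi(0)=1$. For any components and any $K>0$,

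$$|J|\le\int_0^1\mathbf 1_Q(\mathbf X_t)\,\Phi\Big(K2^n\Big(m(\mathbf X_t)-\sum_lm_l(X_{t,l})\Big)\Big)dt\le\int_{-1}^1M_n(Kv)\,dv .$$

The second inequality holds because $\mathbf 1_Q\prod_le^{-ivK2^nm_l}$ belongs to $\mathcal U$. The right side does not depend on the components. By (11) and bounded convergence, its expectation can be made arbitrarily small by choosing $K$, and then $n$, large. Hence a.s. $|J|=0$ for all components.

Taking $m(\mathbf x)=x_1x_2$ gives $\tau_d=0$. ∎

### 2.3 Proof of Theorem 3

For a finitely supported signed measure $\mu$ on $\{\mathbf X_t:t\ge0\}$, let $\mu_1,\dots,\mu_d$ be its marginals. We write $\|\cdot\|$ for total variation. As in Sternfeld's duality, the theorem reduces to computing

$$\kappa=\inf_{\mu\ne0}\frac{\sum_l\|\mu_l\|}{\|\mu\|}.$$

Suppose that $\kappa>0$ and $|m|\le1$. The functional $(\mu_l)_l\mapsto\int m\,d\mu$ is well defined on a subspace of $\ell^1(\{1,\dots,d\}\times\mathbb R)$, and has norm at most $1/\kappa$. A Hahn–Banach extension is given by functions $m_l$ bounded by $1/\kappa$. Taking $\mu=\delta_{\mathbf X_t}$ shows that they satisfy (1). On a finite set of times, they can be replaced by $C^\infty$ functions with the same bound.

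Conversely, let $m$ be the sign of $\mu$ on its finite support. If (1) holds there with components bounded by $K$, then $\|\mu\|\le K\sum_l\|\mu_l\|$.

Thus $\Lambda=1/\kappa$ in both formulations, and it remains to prove the following.

**Lemma 5.** *Almost surely,*

$$\kappa\ge d-2/H, \tag{13}$$

$$\kappa\le\max(d-2/H,\,0). \tag{14}$$

*Proof of (13).* We use the ordering argument that Berinde et al. (2008) gave for expander graphs. Write $\mu=\sum_{i=1}^na_i\delta_{\mathbf X_{t_i}}$, with distinct points and $|a_1|\ge\dots\ge|a_n|$. Let $\nu_i$ be the number of $l$ such that $X_{t_i,l}=X_{t_j,l}$ for some $j<i$. By (2),

$$\nu_1+\dots+\nu_j=\nu(\{t_1,\dots,t_j\})\le j/H\quad\text{for every } j.$$

Each atom of $\mu_l$ has modulus at least that of its first contributing coefficient, minus the moduli of the later ones. Summation by parts then gives

$$\sum_l\|\mu_l\|\ge\sum_i(d-2\nu_i)|a_i|\ge(d-2/H)\sum_i|a_i| .$$

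*Proof of (14).* We find points on the path with almost as many coincidences as (2) allows, arranged so that every coincidence produces a cancellation.

Put $\rho=\min(1/H,d/2)\ge1$. Fix $n\ge2$ and let $N=\lfloor(n-1)\rho\rfloor$. For $e=1,\dots,N$, link the indices $i(e)=\lceil e/\rho\rceil$ and $i(e)+1$. Give this link the label $l(e)\in\{1,\dots,d\}$ congruent to $e$ modulo $d$. The links have three properties.

1. The links at a given index have distinct labels, since they are at most $\lceil2\rho\rceil\le d$ consecutive integers.
2. Two indices share at most $\lceil\rho\rceil<d$ links.
3. Any $j\ge1$ indices span fewer than $j/H$ links. Indeed, a run of $j$ consecutive indices spans fewer than $(j-1)\rho+1\le j/H$, and every set is a union of runs.

For $\mathbf t\in\mathcal I=\prod_{i=1}^n[2i,2i+1]$, define $Z(\mathbf t)\in\mathbb R^N$ by

$$Z_e(\mathbf t)=X_{t_{i(e)},\,l(e)}-X_{t_{i(e)+1},\,l(e)} .$$

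By properties 1 and 2, the corresponding equations define a subspace of $(\mathbb R^d)^n$ of codimension $N$ that contains a configuration of $n$ distinct points. Let $B$ be a closed ball around this configuration, so small that all its configurations consist of distinct points.

We apply the second moment method to the volume $V_\epsilon$ of the compact set

$$\{\mathbf t\in\mathcal I:\ (\mathbf X_{t_i})_i\in B,\ |Z(\mathbf t)|\le\epsilon\}.$$

The density of $(\mathbf X_{t_i})_i$ is bounded below on $B$, uniformly in $\mathbf t$. Hence $EV_\epsilon\ge c\epsilon^N$ for small $\epsilon$.

For $\mathbf s,\mathbf t\in\mathcal I$, put $u_i=|t_i-s_i|$ and $\omega_e=\max(u_{i(e)},u_{i(e)+1})^H$. When all $u_i>0$, consider the vector

$$\Big(Z_e(\mathbf s),\ \frac{Z_e(\mathbf t)-Z_e(\mathbf s)}{\omega_e}\Big)_{e\le N}.$$

It is a linear image of $d$ independent copies of the vector in Lemma 1(a). By property 1, the rows of the matrix have disjoint supports, and each row has norm at least one. The vector therefore has a uniformly bounded density, and

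$$EV_\epsilon^2\le C\epsilon^{2N}\int_{[0,1]^n}\prod_e\omega_e^{-1}\,du .$$

This integral is finite. To see this, order the variables increasingly and charge each link to its larger variable. By property 3, the total exponent charged to the $j$ smallest variables is less than $j$. Each successive integration, starting from the smallest variable, therefore converges.

It follows that $P(V_\epsilon>0)\ge(EV_\epsilon)^2/EV_\epsilon^2\ge c$, uniformly in small $\epsilon$. The compact sets decrease with $\epsilon$. So, with positive probability, $Z(\mathbf t)=0$ for some $\mathbf t$ at which the points $\mathbf X_{t_i}$ are distinct. Since $r(t)\to0$, the process $\mathbf X$ is mixing. Such a configuration thus occurs almost surely after some positive time shift.

For this configuration, take $\mu=\sum_i(-1)^i\delta_{\mathbf X_{t_i}}$. Then $\|\mu\|=n$. By property 1, each link cancels its own pair of terms in one marginal, so $\sum_l\|\mu_l\|\le nd-2N$. Letting $n\to\infty$ gives

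$$\kappa\le d-2\rho=\max(d-2/H,\,0).$$

This proves Lemma 5 and Theorem 3. ∎
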